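# Which Markov Chains Obey Hoeffding's Limit Theorems for U-statistics?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent data with law $\mu$, a U-statistic satisfies the strong law of large numbers when its kernel is integrable for the product measure. It satisfies the central limit theorem and the law of the iterated logarithm when its kernel is square integrable. We determine the stationary ergodic Markov chains for which each of these statements remains true with no further assumption on the kernel. In all three cases the chain must have a transition density $p$ with respect to $\mu$, and the answer is read off the tail of $\xi=p(X_0,X_1)$. The strong law holds if and only if $\mathbb E\xi<\infty$, that is, the transition operator is Hilbert–Schmidt. The central limit theorem holds if and only if the chain satisfies a Poincaré inequality and $\mathbb P(\xi>t)=O(t^{-1/2})$. These two criteria cover kernels of all orders. For kernels of order two, the law of the iterated logarithm holds if and only if the chain satisfies a Poincaré inequality and $\sqrt{\xi/\log\log\xi}$ is integrable at infinity. Examples show that the last two properties do not imply one another, and that the strong law fails for the M/M/1 queue.

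**Keywords and phrases:** Markov chain, U-statistics, regeneration, Hilbert–Schmidt operator, Poincaré inequality, necessary and sufficient conditions.

**AMS 2020 Mathematics Subject Classification:** 60J05, 60F05, 60F15, 62M05.

## 1 Introduction

The classical limit theorems for U-statistics of i.i.d. observations only require a moment of the kernel under the product of the marginal laws. One moment gives the Strong Law of Large Numbers (SLLN) [12]. Two give the Central Limit Theorem (CLT) [11] and the Law of the Iterated Logarithm (LIL), see Chapter 5 in [19]. The known extensions to dependent data ask more of the kernel. For absolutely regular sequences, the SLLN is proved in [1] under a domination assumption, and in [2] under moment bounds for the summands that are uniform over the indices. Uniform moments of order $2+\delta$ are used for the CLT in [22, 7] and for the LIL in [6]. The recent papers [5, 9] work under uniform integrability conditions on the summands. For Markov chains, the kernel is dominated by a Lyapunov function in [8], while Bertail and Clémençon [3] obtain all three theorems from moments of double sums over regeneration blocks. Some restriction is unavoidable: counterexamples for ergodic sequences appear in [1, 5].

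This paper asks for which chains no such restriction is needed. The question is suggested by the construction in [3]. Once the terms with two observations in the same block are removed, what remains is a *regenerative U-statistic* of i.i.d. blocks, which obeys the SLLN for every integrable kernel. The only obstruction is therefore the block-diagonal part, which [3] controls by an assumption on each kernel. We find exactly when it is harmless for all integrable kernels at once, and we solve the corresponding problems for the CLT and the LIL. To our knowledge, these questions have not been considered before. The answers cannot be reached through moments of the summands. Indeed, $\mathbb E|h(X_0,X_1)|$ is finite for all integrable $h$ only if the transition density is bounded, and for all square integrable $h$ only if that density is square integrable. The exact thresholds turn out to be $L^2$ for the SLLN and weak $L^{3/2}$ for the CLT. Our theorems thus include U-statistics that have no expectation.

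Section 2 sets out the assumptions and the classical tools. The characterizations are stated in Section 3 and applied to examples in Section 4. All proofs are in the Appendix.

## 2 Theoretical background

### 2.1 Notation and primary assumptions

Let $X=(X_n)_{n\ge0}$ be a stationary ergodic Markov chain on a standard Borel space $E$, with transition kernel $P$ and marginal law $\mu$. It need not be reversible, aperiodic or Harris recurrent. The law of $(X_0,X_1)$ is denoted by $Q$.

A *kernel of order $k\ge 2$* is a symmetric measurable function $h:E^k\to\mathbb R$. Integrals, integrability and the norms $\|\cdot\|_r$ refer to products of copies of $\mu$, except that $\|\cdot\|_\infty$ is the supremum norm. We write $\mu(h)=\int h$ and
$$\Sigma_n(h)=\sum_{1\le i_1<\dots<i_k\le n}h(X_{i_1},\dots,X_{i_k}),\qquad U_n(h)=\binom nk^{-1}\Sigma_n(h).$$
For integrable $h$, set $h_1(x)=\int h(x,\cdot)-\mu(h)$. The error of the linear approximation is
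$$\Delta_n(h)=U_n(h)-\mu(h)-\frac kn\sum_{i=1}^nh_1(X_i).$$
Put $\ell(t)=\log\log(t\vee e^e)$ and $\psi(t)=\sqrt{t/\ell(t)}$. The positive constants $C$, $c$ and $\lambda<1$ depend only on the chain and on $k$, and may change from line to line. A *dyadic* integer is a power of two.

The following conditions appear in our results.

$\mathbf{A_0}$ (Density.) The law $Q$ has a density $p$ with respect to $\mu\otimes\mu$. We then set $\xi=p(X_0,X_1)$ and denote by $p_m$ the density of $(X_0,X_m)$.

$\mathbf{A_1}$ (Poincaré inequality.) There is $\gamma>0$ such that $\gamma\operatorname{Var}_\mu(f)\le\langle (I-P)f,f\rangle$ for all real $f\in L^2(\mu)$.

$\mathbf{A_2}$ (Hilbert–Schmidt condition.) $\mathbb E\xi=\int p^2<\infty$.

$\mathbf{A_3}$ (Weak $L^{3/2}$ condition.) $\sup_{t>0}\sqrt t\,\mathbb P(\xi>t)<\infty$.

$\mathbf{A_4}$ (Orlicz condition.) $\mathbb E\psi(\xi)<\infty$.

Under $\mathbf{A_0}$, we have $\|p_m\|_r\le\|p\|_r$ for $1\le r<\infty$, and changing a kernel on a null set almost surely leaves $U_n(h)$ unchanged.

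### 2.2 Chains satisfying a Poincaré inequality

We use three classical facts. First, Cheeger's inequality [13], applied to $(P+P^*)/2$, shows that $\mathbf{A_1}$ is equivalent to
$$\inf\{Q(A\times A^c)/\mu(A):\ 0<\mu(A)\le 1/2\}>0. \tag{1}$$

Second, under $\mathbf{A_1}$ the operator $I-P$ is invertible on the space $L^2_0$ of centered functions, by the Lax–Milgram lemma. The Cesàro means of $P$ then converge in operator norm to a projection of rank one. A positive contraction with this property is quasi-compact [14]. The unimodular eigenvalues of an ergodic Markov operator are simple and form a group, which here has finite order $d$. Thus $E$ splits, up to a null set, into $d$ cyclic classes of measure $1/d$, and
$$\|P^m-\Pi_m\|_{L^2\to L^2}\le C\lambda^m,\qquad m\ge0. \tag{2}$$
Here $\Pi_m$ is the Markov operator whose density $\pi_m(x,y)$ equals $d$ if the class of $y$ comes $m$ steps after that of $x$, and $0$ otherwise.

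Third, under $\mathbf{A_1}$, let $f\in L^2_0$ and $u=(I-P)^{-1}f$. Then $\sum_{i=1}^n f(X_i)$ differs by $Pu(X_0)-Pu(X_n)$ from a martingale with stationary ergodic square integrable increments. It therefore satisfies the CLT [10] and the LIL [20], with variance $\|u\|_2^2-\|Pu\|_2^2$. For a square integrable kernel of order $k$, we denote by $\sigma^2(h)\ge 0$ this variance for $f=kh_1$.

### 2.3 Regeneration of the thinned chain

Assume $\mathbf{A_0}$. After restriction to an absorbing set of full measure, $P(x,\cdot)\ll\mu$ for every $x$, and ergodicity makes the chain Harris recurrent. Some $p_m$ is then bounded away from zero on a square $S\times S$ with $\mu(S)>0$, see Theorem 5.2.1 in [15].

To obtain independent blocks whatever the value of $m$, we pass to the resolvent chain. Let $(\varepsilon_i)_{i\ge1}$ be i.i.d. fair Bernoulli variables, independent of $X$. Put $Z_0=X_0$ and let $Z_1,Z_2,\dots$ be the successive $X_i$ with $\varepsilon_i=1$. The chain $Z$ is stationary, with transition density $\kappa=\sum_{m\ge1}2^{-m}p_m$. For some $\delta>0$,
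$$\rho:=\kappa-\delta\,\mathbb I_{S\times S}\ge0 .$$
Let $R$ be the operator with density $\rho$, let $\rho_m$ be the density of $R^m$, and put $\Gamma=\sum_{m\ge1}\rho_m$.

In the Nummelin splitting [16], a generic block $\mathcal B=(z_1,\dots,z_\tau)$ starts from $\mu(\cdot\mid S)$ and moves according to $R$. It ends with probability $\delta\mu(S)$ at each visit to $S$. Its mean length $\alpha$ is finite and its mean occupation measure is $\alpha\mu$. By the Markov property, for $F\ge0$,
$$\mathbb E\sum_{i_1<\dots<i_j\le\tau}F(z_{i_1},\dots,z_{i_j})=\alpha\int F(x_1,\dots,x_j)\prod_{a<j}\Gamma(x_a,x_{a+1}). \tag{3}$$
Likewise, $\mathbb E\sum_{i<\tau}F(z_i,z_{i+1})=\alpha\int F\rho$.

The path of $Z$ is a concatenation of independent blocks $\mathcal B_1,\mathcal B_2,\dots$, with an initial segment of $\mathcal B_1$ deleted. The first block is length-biased and the others are copies of $\mathcal B$. These two laws are equivalent, so we may treat all blocks as i.i.d. when proving almost sure statements about them.

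## 3 Limit theorems valid for all kernels

### 3.1 Consistency

**Theorem 1 (Strong Law of Large Numbers)** *The following assertions are equivalent.*

*(i) For every integrable kernel of order two, $\sup_n|U_n(h)|<\infty$ almost surely.*

*(ii) For every integrable kernel of any order, $U_n(h)\to\mu(h)$ almost surely.*

*(iii) Conditions $\mathbf{A_0}$ and $\mathbf{A_2}$ hold, that is, $P$ is a Hilbert–Schmidt operator on $L^2(\mu)$.*

No mixing assumption appears in (iii). The proof shows that $\mathbf{A_1}$ follows from it.

### 3.2 Asymptotic normality and the iterated logarithm

Sample means are U-statistics, so a CLT for all kernels includes a CLT for all functions in $L^2(\mu)$. Cuny and Lin [4] study this property and show that it forces the invertibility of $I-P$ on $L^2_0$ for reversible chains. This is the origin of $\mathbf{A_1}$ below. The conditions specific to U-statistics are those on $\xi$.

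**Theorem 2 (Central Limit Theorem)** *The following assertions are equivalent.*

*(i) For every square integrable kernel of order two, the sequence $\sqrt n\,(U_n(h)-\mu(h))$ is tight.*

*(ii) For every square integrable kernel of any order, this sequence converges in distribution to a centered, possibly degenerate, normal law.*

*(iii) Conditions $\mathbf{A_0}$, $\mathbf{A_1}$ and $\mathbf{A_3}$ hold.*

*In that case $\sqrt n\,\Delta_n(h)\to0$ in probability, and the limiting variance is $\sigma^2(h)$.*

The next result is restricted to kernels of order two.

**Theorem 3 (Law of the Iterated Logarithm)** *The following assertions are equivalent.*

*(i) For every square integrable kernel of order two, $U_n(h)-\mu(h)=O(\sqrt{\ell(n)/n})$ almost surely.*

*(ii) Conditions $\mathbf{A_0}$, $\mathbf{A_1}$ and $\mathbf{A_4}$ hold.*

*In that case, for every such kernel,*
$$\limsup_{n\to\infty}\frac{\sqrt n\,(U_n(h)-\mu(h))}{\sqrt{2\log\log n}}=\sigma(h)\quad\text{almost surely.}$$

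**Remark 4 (On the exponents)** Here is a heuristic explanation. A set of transitions $B$ with $Q(B)=1/n$ is seen about once before time $n$. If $p\approx t$ on $B$, its product measure is about $1/(nt)$. A kernel of unit $L^1$ norm can then be as large as $nt$ on $B$, and one of unit $L^2$ norm as large as $\sqrt{nt}$. Comparison with the three normalizations $n^2$, $n^{3/2}$ and $n^{3/2}\sqrt{\ell(n)}$ gives the critical levels $t=n$, $t=n^2$ and $t=n^2\ell(n)$.

**Remark 5 (On the initial distribution)** The limit theorems remain true for any initial law $\nu$ with $\nu P\ll\mu$. Convergence almost surely or in probability carries over by absolute continuity. The CLT for the linear term does not depend on the initial law of a positive Harris chain, see Proposition 17.1.6 in [15].

### 3.3 Further results

When the Poincaré inequality is assumed, the same methods settle the weak law, as well as the strong law under higher moments.

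**Proposition 6 (Weak law and higher moments)** *Assume $\mathbf{A_1}$.*

*(i) $U_n(h)\to\mu(h)$ in probability for all integrable kernels of order two if and only if $\mathbf{A_0}$ holds and $\mathbb P(\xi>t)=O(1/t)$. The convergence then holds at all orders.*

*(ii) Let $1<r<\infty$. Then $U_n(h)\to\mu(h)$ almost surely for all kernels of order two with $\|h\|_r<\infty$ if and only if $\mathbf{A_0}$ holds and $\mathbb E\xi^{1/(2r-1)}<\infty$.*

## 4 Illustrative examples

In this section, a limit theorem is said to hold when it holds for the whole corresponding class of kernels.

- GAUSSIAN AUTOREGRESSION. For an AR(1) process with coefficient $|\phi|<1$, we have $\mathbb E\xi=1/(1-\phi^2)$. All three theorems hold, although $p$ is unbounded when $\phi\ne0$.

- THE M/M/1 QUEUE. Consider the waiting-time chain simulated in [3], with arrival rate $a$ and service rate $b>a$. With $\theta=b-a$, we have $\mu((x,\infty))=(a/b)e^{-\theta x}$ for $x\ge0$, and direct computation gives
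$$p(x,y)=\frac{b^2}{b^2-a^2}\exp\{b(x\wedge y)-a(x\vee y)\}.$$
The chain is thus reversible. It is also geometrically ergodic ([15], §16.1.3), so it satisfies $\mathbf{A_1}$ by [17]. We have $\xi\le Ce^{\theta X_0}$, and $\xi\ge ce^{\theta X_0}$ when $0\le X_1-X_0\le1$. Hence $\mathbb P(\xi>t)\asymp1/t$ at infinity. *The weak law, the CLT and the LIL hold, but the SLLN fails.* An explicit integrable kernel for which it fails is
$$h(x,y)=\frac{e^{2\theta(x\wedge y)}}{(1+x\wedge y)^{2}}.$$
Indeed $\mathbb E\sqrt{h(X_0,X_1)}=\infty$, so Lemma 9 and ergodicity give $\limsup U_n(h)=\infty$ almost surely.

- REPEATED OBSERVATIONS. On $E=\{1,2,\dots\}$, let $P(x,\cdot)=(\delta_x+\mu)/2$. This uniformly ergodic chain satisfies $\mathbf{A_0}$ and $\mathbf{A_1}$. Each condition on $\xi$ is equivalent to the same condition on $1/\mu(\{X_0\})$. The SLLN therefore holds only when $\mu$ has finite support. If $\mu(\{x\})\propto x^{-a}$, *the CLT holds if and only if $a\ge2$, and the LIL if and only if $a>2$.* Now let $m_j=\lceil\exp\exp(j^6)\rceil$. For each $j\ge1$, take $jm_j$ states of mass $m_j^{-2}$, and put the remaining mass on one further state. Then $\mathbf{A_4}$ holds and $\mathbf{A_3}$ does not, so *the LIL holds while the CLT fails.*

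- METROPOLIS–HASTINGS SAMPLERS. If $\mu$ has no atoms and rejections occur with positive probability, then $Q$ charges the diagonal. Condition $\mathbf{A_0}$ fails, and so do all three theorems.

## Appendix - Technical proofs

### Preliminary lemmas

The first three lemmas serve for the necessity parts.

**Lemma 7 (Existence of a density)** *If $U_n(h)$ is tight for every kernel of order two that vanishes $\mu\otimes\mu$-almost everywhere, then $\mathbf{A_0}$ holds.*

**Proof.** Suppose that $Q(B)>0=(\mu\otimes\mu)(B)$. A point charged by $Q$ is also charged by $\mu\otimes\mu$, so $Q$ has no atom in $B$. Hence $B$ contains disjoint sets $B_1,B_2,\dots$ of positive $Q$-measure. By ergodicity, there is $n_j$ such that, with probability at least $1/2$, we have $(X_i,X_{i+1})\in B_j$ for some $1\le i<n_j$. Put $F=\sum_jjn_j^2\,\mathbb I_{B_j}$ and $h(x,y)=F(x,y)+F(y,x)$. Then $\mathbb P(U_{n_j}(h)\ge j)\ge1/2$, a contradiction. ■

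**Lemma 8 (Small bottlenecks)** *If $\mathbf{A_0}$ holds and $\mathbf{A_1}$ fails, there are sets $A_j$ such that $a_j=\mu(A_j)$ and $q_j=Q(A_j\times A_j^c)$ are positive, $a_j\to0$ and $q_j/a_j\to0$.*

**Proof.** By (1), there are sets with $0<a_j\le1/2$ and $q_j/a_j\to0$. Ergodicity gives $q_j>0$. Along a subsequence, $\mathbb I_{A_j}$ has a weak-star limit $f$ in $L^\infty(\mu)$. Then $\mathbb I_{A_j\times A_j^c}$ converges weak-star to $f\otimes(1-f)$, and integrating against $p$ gives $\mathbb E[f(X_0)(1-f(X_1))]=0$.

Thus $f(X_0)>0$ implies $f(X_1)=1$ almost surely. By ergodicity, $f=0$ a.e. or $f=1$ a.e. Since $\mu(f)\le1/2$, we get $a_j\to\mu(f)=0$. ■

**Lemma 9 (Rare transitions)** *Assume $\mathbf{A_1}$. There is $c_0>0$ such that, whenever $\sum_{i=1}^nQ(B_i)\ge1$,*
$$\mathbb P\big((X_i,X_{i+1})\in B_i\text{ for some }1\le i\le n\big)\ge c_0 .$$
*Consequently, if $b_n>0$ and $h(X_n,X_{n+1})=O(b_n)$ almost surely, then $\sum_nQ(h>Mb_n)<\infty$ for some $M\ge1$.*

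**Proof.** Let $I_i=\mathbb I_{B_i}(X_i,X_{i+1})$ and $H=\sum_{i\le n}I_i$. Define $u_i(x)=\mathbb E[I_i\mid X_i=x]$ and $v_i(y)=\mathbb E[I_i\mid X_{i+1}=y]$. These functions take values in $[0,1]$ and have mean $Q(B_i)$. For $i<j$, (2) gives
$$\mathbb E[I_iI_j]=\langle v_i,P^{j-i-1}u_j\rangle\le d\,Q(B_i)Q(B_j)+C\lambda^{j-i}\sqrt{Q(B_i)Q(B_j)} .$$
Hence $\mathbb EH^2\le d(\mathbb EH)^2+C\,\mathbb EH$. The first claim follows from $\mathbb P(H>0)\ge(\mathbb EH)^2/\mathbb EH^2$.

If the series diverges for every $M$, apply the first claim to its tails. Each event $\{h(X_n,X_{n+1})>Mb_n\text{ infinitely often}\}$ then has probability at least $c_0$. These events decrease with $M$, so their intersection also has probability at least $c_0$, contrary to the assumption. ■

### Proof of Theorem 1

The implication (ii) ⇒ (i) is clear.

**(iii) ⇒ (ii).** Since $0\le\rho\le\kappa\in L^2$, the contraction $R$ is compact on $L^2(\mu)$. The probability $R^m1(x)$ of not regenerating in $m$ steps decreases to zero, so $R^m\to0$ strongly. Compactness gives $\|R^mR\|\to0$, and therefore $\|R^m\|$ decays geometrically. As $\|\rho_m\|_2\le\|R^{m-1}\|\,\|\rho\|_2$, we obtain $\Gamma\in L^2$.

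Let $h\ge0$ be an integrable kernel of order $k$. Let $\Lambda_N$ be the sum of $h$ over all increasing $k$-tuples of points in the first $N$ blocks. Write $\Lambda_N=\sum_J\Lambda_N^J$, where $J\subset\{1,\dots,k-1\}$ is the set of those $a$ for which the $a$-th and $(a+1)$-th points of the tuple lie in the same block.

The term $\Lambda_N^\emptyset$ is an unnormalized U-statistic of the blocks, whose kernel has mean $\alpha^k\mu(h)$. The i.i.d. SLLN [12] gives
$$\binom Nk^{-1}\Lambda_N^\emptyset\to\alpha^k\mu(h)\quad\text{almost surely.}$$

For the other terms, let $\Omega_N$ be the event that $\Gamma(z_i,z_j)\le N$ for all pairs $i<j$ inside each of the first $N$ blocks. By (3),
$$\sum_{N\text{ dyadic}}\mathbb P(\Omega_N^c)\le\alpha\int\Gamma\sum_{N\text{ dyadic}}N\,\mathbb I_{\{N<\Gamma\}}\le2\alpha\|\Gamma\|_2^2<\infty .$$
Write $\Gamma_a=\Gamma(x_a,x_{a+1})$. A tuple of type $J$ meets $k-|J|$ blocks, so independence and (3) give
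$$N^{-k}\,\mathbb E[\Lambda_N^J;\Omega_N]\le\alpha^k\int h\prod_{a\in J}\frac{\Gamma_a}N\,\mathbb I_{\{\Gamma_a\le N\}} .$$
Each factor in the product is at most $1$, and its sum over dyadic $N$ is at most $2$. The right-hand side is thus summable over dyadic $N$ when $J\ne\emptyset$. It follows that $\Lambda_N^J=o(N^k)$ almost surely along dyadic integers, and then along all integers by monotonicity.

We now remove the thinning. Put
$$W_n=\sum_{1\le i_1<\dots<i_k\le n}\varepsilon_{i_1}\cdots\varepsilon_{i_k}\,h(X_{i_1},\dots,X_{i_k}).$$
Since $W_n\le\Lambda_{n+1}$, we have almost surely
$$\limsup_n\binom nk^{-1}W_n\le\alpha^k\mu(h). \tag{4}$$
Given $X$, the variable $W_n$ lies in $[0,\Sigma_n(h)]$ and has mean $2^{-k}\Sigma_n(h)$. The event $\{W_n\ge2^{-k-1}\Sigma_n(h)\}$ therefore has conditional probability at least $2^{-k-1}$.

Fix a path of $X$ for which (4) holds for almost every $(\varepsilon_i)$, and a subsequence along which $U_n(h)$ tends to its upper limit. By Fatou's lemma, with positive conditional probability these events occur infinitely often along that subsequence. Hence
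$$\limsup_nU_n(h)\le2^{k+1}\alpha^k\mu(h)\quad\text{almost surely.} \tag{5}$$

Finally, any integrable kernel $h$ can be approximated in $L^1$ by kernels $h'$ that are finite sums of products of bounded functions of one variable. Birkhoff's theorem gives $U_n(h')\to\mu(h')$ almost surely. Applying (5) to $|h-h'|$ yields $\limsup|U_n(h)-\mu(h)|\le C\|h-h'\|_1$, which proves (ii).

**(i) ⇒ (iii).** Lemma 7 gives $\mathbf{A_0}$. For an integrable kernel $h\ge0$ of order two, set
$$D_h(\mathcal B)=\sum_{i<j\le\tau}h(z_i,z_j).$$
On the time scale of $X$, the $N$-th block ends at a time asymptotic to $2\alpha N$. Thus (i) implies $D_h(\mathcal B_N)=O(N^2)$ almost surely, and the second Borel–Cantelli lemma gives
$$\mathbb E\sqrt{D_h(\mathcal B)}<\infty. \tag{6}$$

Suppose that $\mathbf{A_1}$ fails, and take the sets of Lemma 8. Let $\nu_j$ be the number of points of $\mathcal B$ in $A_j$, and put $V_j=a_j^{-1}\binom{\nu_j}2^{1/2}$. Then $\mathbb EV_j\le\alpha$ and $\mathbb P(V_j>0)\le\alpha a_j\to0$. The number of transitions from $A_j$ to $A_j$ inside the block is at most $(\nu_j-1)_+\le\sqrt2\,a_jV_j$. Since $\kappa\ge p/2$, for large $j$ we get
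$$\mathbb EV_j\ge\frac{\alpha}{\sqrt2\,a_j}\int_{A_j\times A_j}\rho\ \ge\ \frac{\alpha}{\sqrt2\,a_j}\Big(\frac{a_j-q_j}2-\delta a_j^2\Big)\ \ge\ \frac14 .$$

Pass to a subsequence along which this bound holds and $\mathbb E[V_j;V_l>0]\le2^{-l-2}$ for all $l>j\ge1$. The events $G_j=\{V_j>0,\ V_l=0\text{ for all }l>j\}$ are disjoint, and $\mathbb E[V_j;G_j]\ge1/8$. The kernel $h=\sum_j(ja_j)^{-2}\,\mathbb I_{A_j\times A_j}$, set to zero on the null set where the series diverges, is integrable. Yet $D_h(\mathcal B)=\sum_jj^{-2}V_j^2$, so
$$\mathbb E\sqrt{D_h(\mathcal B)}\ge\sum_j\frac1j\,\mathbb E[V_j;G_j]=\infty .$$
This contradicts (6). Hence $\mathbf{A_1}$ holds.

Now let $F\ge0$ belong to $L^2(\mu\otimes\mu)$, and put $h(x,y)=F(x,y)^2+F(y,x)^2$. By (i), $h(X_n,X_{n+1})=O(n^2)$ almost surely. Lemma 9 then gives $\int\sqrt h\,dQ<\infty$, and so $\int pF<\infty$. Since $F$ is arbitrary, $p\in L^2$ by the converse of Hölder's inequality. ■

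### Proof of Theorem 2

We first isolate the large values of the transition densities. Under $\mathbf{A_0}$ and $\mathbf{A_1}$, define
$$r_m=p_m\,\mathbb I_{\{p_m>2d\}},\qquad\Theta(t)=\mathbb E\min\{(\xi/t)^{1/3},(\xi/t)^2\}.$$
Each of $\mathbf{A_3}$ and $\mathbf{A_4}$ implies $\mathbb E\xi^{1/3}<\infty$, that is, $p\in L^{4/3}$.

**Lemma 10 (Tails of the iterated densities)** *Assume $\mathbf{A_0}$, $\mathbf{A_1}$ and $p\in L^{4/3}$. For $m\ge1$ and $t>0$, we have $\|p_m-\pi_m\|_1\le C\lambda^m$ and*
$$\mathbb P(r_m(X_0,X_m)>t)=\int r_m\mathbb I_{\{r_m>t\}}\le C\lambda^m\,\Theta(t). \tag{7}$$

**Proof.** Let $T=P^{m-1}-\Pi_{m-1}$ act on the first variable of functions on $E^2$, so that $Tp=p_m-\pi_m$. Its norm is at most $2$ on $L^1$ and on $L^\infty$. By (2) and the Riesz–Thorin theorem, its norms on $L^{4/3}$ and $L^3$ decay geometrically in $m$. This proves the first claim.

Since $\pi_m\le d$, we have $r_m\le2|Tp|\le\max(u,v)$, where $u=4|T(p\mathbb I_{\{p>t\}})|$ and $v=4|T(p\mathbb I_{\{p\le t\}})|$. Hence
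$$r_m\mathbb I_{\{r_m>t\}}\le t^{-1/3}u^{4/3}+t^{-2}v^3 .$$
The integral of the right-hand side is at most
$$C\lambda^m\Big(t^{-1/3}\int_{\{p>t\}}p^{4/3}+t^{-2}\int_{\{p\le t\}}p^3\Big)=C\lambda^m\Theta(t).\qquad\blacksquare$$

In the next lemma the truncation level decreases with the lag. This is what allows kernels of all orders at the critical exponent.

**Lemma 11 (Nonnegative kernels)** *Assume $\mathbf{A_0}$, $\mathbf{A_1}$ and $\mathbf{A_3}$, and let $\eta>0$. There are a constant $C_\eta$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\ge1-\eta$ such that, for every kernel $f\ge0$ of order $k$ and all $n\ge k$,*
$$\mathbb E[U_n(f);\Omega_n]\le C_\eta\big(\|f\|_1+n^{-1/2}\|f\|_2\big).$$
*If $\mathbb P(\xi>t)=O(1/t)$, the last term can be omitted.*

**Proof.** Put $\beta=1/2$ in the first case and $\beta=1$ in the second. Since $1/3<\beta<2$, integrating the tail of $\xi$ gives $\Theta(t)\le Ct^{-\beta}$ for all $t>0$. With $\lambda$ as in (7) and $M\ge1$, set
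$$s_m=M\lambda^{m/2}n^{1/\beta},\qquad\Omega_n=\{r_{j-i}(X_i,X_j)\le s_{j-i}\text{ for all }1\le i<j\le n\}.$$
By (7), $\mathbb P(\Omega_n^c)\le Cn\sum_m\lambda^ms_m^{-\beta}\le CM^{-\beta}$. Fix $M$ so that this is at most $\eta$.

Let $G=n^{-1}\sum_{m\ge1}r_m\mathbb I_{\{r_m\le s_m\}}$. Then $\sum_{m\le n}p_m\mathbb I_{\{r_m\le s_m\}}\le n(2d+G)$. Summing over the first index and over the $k-1$ successive lags gives
$$\mathbb E[\Sigma_n(f);\Omega_n]\le n^k\int f\prod_{a<k}\big(2d+G(x_a,x_{a+1})\big). \tag{8}$$
If $\beta=1$, then $G\le CM$ and the proof is complete.

If $\beta=1/2$, we use two bounds on $G$. For almost every $x$ we have $\int r_m(x,\cdot)\le1$, so
$$\|G(x,\cdot)\|_2\le n^{-1}\sum_m\sqrt{s_m}\le C\sqrt M .$$
Moreover, (7) gives
$$\int r_m^2\mathbb I_{\{r_m\le s_m\}}\le\int_0^{s_m}C\lambda^mt^{-1/2}\,dt\le C\sqrt M\lambda^mn,$$
and hence $\|G\|_2\le C_\eta n^{-1/2}$.

Let $J\subset\{1,\dots,k-1\}$ be nonempty. Integrate the variables from right to left, using the second bound for the leftmost factor and the first bound for all others. This gives $\|\prod_{a\in J}G(x_a,x_{a+1})\|_2\le C_\eta n^{-1/2}$. The result follows by expanding the product in (8) and applying the Cauchy–Schwarz inequality. ■

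For bounded kernels we adapt Yoshihara's counting argument [22], see also [8], to possibly periodic chains. Its combination with chaining follows [6].

**Lemma 12 (Bounded kernels)** *Assume $\mathbf{A_0}$, $\mathbf{A_1}$ and $p\in L^{4/3}$.*

*(i) Every bounded kernel satisfies $\mathbb E[\Delta_n(h)^2]\le C\|h\|_\infty^2/n^2$.*

*(ii) If $h$ has order two, $N\ge2$, $\|h\|_\infty\le\sqrt N$ and $\|h\|_2\le1$, then*
$$\mathbb P\Big(\max_{2\le n\le N}\binom n2|\Delta_n(h)|>CN^{3/2}\Big)\le CN^{-1/5}.$$

**Proof.** The Hoeffding decomposition reads $\Delta_n(h)=\sum_{j=2}^k\binom kjU_n(g_j)$. Here $g_j$ has order $j$, integrates to zero in each variable, and satisfies $\|g_j\|_r\le2^j\|h\|_r$ for $1\le r\le\infty$. Fix $g=g_j$.

Condition on the cyclic class of $X_0$, an event of probability $1/d$. The vectors $Y_a=(X_{(a-1)d+1},\dots,X_{ad})$ then form a stationary Markov chain. By the first claim of Lemma 10, its absolute regularity coefficients decay geometrically.

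Let $\bar g(y_1,\dots,y_j)$ be the sum of $g$ over all choices of one coordinate from each argument. The laws of the coordinates of $Y_1$ add up to $d\cdot\mu$, so $\bar g$ integrates to zero in each variable under the law of $Y_1$. Put $\bar\Sigma_b=\sum_{a_1<\dots<a_j\le b}\bar g(Y_{a_1},\dots,Y_{a_j})$. Counting the omitted tuples gives
$$|\Sigma_n(g)-\bar\Sigma_{\lfloor n/d\rfloor}|\le Cn^{j-1}\|h\|_\infty. \tag{9}$$

For $0\le a<b\le N$, expand $\mathbb E(\bar\Sigma_b-\bar\Sigma_a)^2$ as a sum over $2j$-tuples of indices. For each tuple, let $m$ be the largest distance from one index to the set of the other $2j-1$. If $m\ge1$, replace the corresponding $Y$ by an independent copy. This changes the joint law by at most $C\lambda^m$ in total variation and makes the expectation zero. Each term is thus at most $C\lambda^m\|h\|_\infty^2$ in absolute value, a bound that is trivial for $m=0$.

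Every index lies within distance $m$ of another one. The indices therefore form at most $j$ clusters, one of which meets $(a,b]$. The number of tuples with a given $m$ is consequently at most $C(b-a)N^{j-1}(m+1)^{2j}$. Summing over $m$ gives $\mathbb E\bar\Sigma_b^2\le Cb^j\|h\|_\infty^2$. Together with (9) and $j\ge2$, this proves (i).

In case (ii), Hölder's inequality gives, for every lag $l\ge1$,
$$\mathbb E\,g(X_i,X_{i+l})^2\le C\|p\|_{4/3}\|g\|_8^2\le CN^{3/4}.$$
Each term of the expansion is now bounded by $C\min(N^{3/4},\lambda^mN)$, whence
$$\mathbb E(\bar\Sigma_b-\bar\Sigma_a)^2\le C(b-a)N^{7/4}\log^5N .$$
The Rademacher–Menshov inequality gives $\mathbb E\max_{b\le N}\bar\Sigma_b^2\le CN^{11/4}\log^7N$. We conclude by (9) and Chebyshev's inequality. ■

We turn to the theorem. The implication (ii) ⇒ (i) is clear.

**(iii) ⇒ (ii).** Fix $\epsilon>0$. Write $h=h'+h''$ with $h'=h\,\mathbb I_{\{|h|\le\epsilon\sqrt n\}}$, and put $f=|h''|$. As $n\to\infty$,
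$$\|f\|_2\to0,\qquad\sqrt n\,\|f\|_1\le\|f\|_2^2/\epsilon\to0 .$$
By Lemma 11, $\sqrt n\,U_n(f)\to0$ in probability. Also $\mathbb E|\Delta_n(h'')-U_n(h'')|\le(2k+1)\|f\|_1$. Hence $\sqrt n\,\Delta_n(h'')\to0$ in probability.

Lemma 12(i) gives $n\,\mathbb E[\Delta_n(h')^2]\le C\epsilon^2$. Since $\epsilon$ is arbitrary, $\sqrt n\,\Delta_n(h)\to0$ in probability. The CLT for the linear term, recalled in §2.2, completes the proof.

**(i) ⇒ (iii).** Lemma 7 gives $\mathbf{A_0}$. The linear maps $h\mapsto\sqrt n(U_n(h)-\mu(h))$ are then continuous from the symmetric subspace of $L^2(\mu\otimes\mu)$ to the space of random variables with convergence in probability. By (i) they are pointwise bounded, so they are equicontinuous by the Banach–Steinhaus theorem ([18], Theorem 2.6). For each $\eta>0$ there is thus an $M$ such that, for all $n\ge2$ and all $h$,
$$\mathbb P\big(\sqrt n\,|U_n(h)-\mu(h)|>M\|h\|_2\big)\le\eta. \tag{10}$$

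Suppose that $\mathbf{A_1}$ fails. With the sets of Lemma 8 and $j$ large, take
$$h(x,y)=\tfrac12\big(\mathbb I_{A_j}(x)+\mathbb I_{A_j}(y)\big),\qquad n=\lceil1/(4q_j)\rceil .$$
Stationarity gives $Q(A_j^c\times A_j)=q_j$. The path $X_1,\dots,X_n$ therefore meets $A_j$ with probability at most $a_j+(n-1)q_j\le3/4$, and $U_n(h)=0$ otherwise. With $\eta<1/4$, (10) gives $\sqrt n\,a_j\le M\sqrt{a_j}$. Thus $a_j\le4M^2q_j$, a contradiction.

To prove $\mathbf{A_3}$, let $B=\{p>t\}$ and suppose that $w=Q(B)=\mathbb P(\xi>t)$ is positive. Then $(\mu\otimes\mu)(B)\le w/t$. Take $h(x,y)=\mathbb I_B(x,y)+\mathbb I_B(y,x)$ and $n=\lceil1/w\rceil+1$, so that $1/w\le n\le3/w$. By Lemma 9,
$$\mathbb P(U_n(h)\ge w^2/9)\ge c_0. \tag{11}$$
Comparing with (10) for $\eta<c_0$ gives $w^2/9\le2w/t+2Mw/\sqrt t$. Hence $w=O(t^{-1/2})$. ■

### Proof of Theorem 3

Put $b_n=n^{3/2}\sqrt{\ell(n)}$ and $t_n=n^2\ell(n)$. In this proof, $N$ ranges over dyadic integers. We have $\psi(t_N)\asymp N$, $b_N^2=Nt_N$ and $4\le t_{2N}/t_N\le5$.

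**(ii) ⇒ (i) and the value of the upper limit.** Summing geometric series on both sides of the first $N$ with $t_N\ge x$ gives
$$\sum_NN\min\{(x/t_N)^{1/3},(x/t_N)^2\}\le C(1+\psi(x)).$$
By (7) and $\mathbf{A_4}$, it follows that
$$\sum_NN\int r_m\mathbb I_{\{r_m>t_N\}}\le C\lambda^m. \tag{12}$$
This has two consequences. First, by the Borel–Cantelli lemma, almost surely the event
$$\Omega_N=\{r_{j-i}(X_i,X_j)\le t_N\text{ for all }1\le i<j\le N\}$$
occurs for all large $N$. Second, $r_m$ is either zero or larger than $2$, and $\psi(x)\le C\sum_{N:\,t_N<x}N$ for $x>2$. Hence $\int r_m\psi(r_m)\le C\lambda^m$.

We may assume $\|h\|_2\le1$. Write $h=h'_N+h''_N$ with $h'_N=h\,\mathbb I_{\{|h|\le\sqrt N\}}$, and put $f_N=|h''_N|$. Then
$$\sum_N\frac{N^2\|f_N\|_1}{b_N}\le\int|h|\sum_{N<h^2}\sqrt N\le C. \tag{13}$$
Since $p_m\le2d+r_m$, we also have
$$\mathbb E[\Sigma_N(f_N);\Omega_N]\le2dN^2\|f_N\|_1+N\sum_m\int|h|\,r_m\mathbb I_{\{r_m\le t_N\}}.$$
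Divide by $b_N$ and sum over $N$. The first term is controlled by (13). For $x>2$,
$$\sum_{N:\,t_N\ge x}\frac N{b_N}=\sum_{N:\,t_N\ge x}\sqrt{\frac N{t_N}}\le C\sqrt{\frac{\psi(x)}x},$$
so the second term contributes at most
$$C\sum_m\int|h|\sqrt{r_m\psi(r_m)}\le C\sum_m\lambda^{m/2}<\infty .$$
Therefore $\Sigma_N(f_N)=o(b_N)$ almost surely.

The variable $\max_{2\le n\le N}\binom n2|\Delta_n(h_N'')-U_n(h_N'')|$ has mean at most $3N^2\|f_N\|_1$. By (13), it too is $o(b_N)$ almost surely. Finally, Lemma 12(ii) and the Borel–Cantelli lemma give $\max_{2\le n\le N}\binom n2|\Delta_n(h'_N)|=O(N^{3/2})=o(b_N)$ almost surely.

Taking $N/2<n\le N$, we obtain $\Delta_n(h)=o(\sqrt{\ell(n)/n})$ almost surely. The LIL for the linear term gives both claims.

**(i) ⇒ (ii).** Lemma 7 gives $\mathbf{A_0}$. Let $f\in L_0^2$. Applying (i) to the kernel $f(x)+f(y)$ gives $\sum_{i\le n}f(X_i)=O(\sqrt{n\ell(n)})$ almost surely. The martingale $\sum_{i\le n}(\varepsilon_i-\frac12)f(X_i)$ satisfies the same bound by [20]. So do the partial sums of $f(Z_i)$, and hence those of the i.i.d. block sums $f(\mathcal B_j)$, where $f(\mathcal B)=\sum_{i\le\tau}f(z_i)$. By Strassen's converse to the LIL [21], such a bound for i.i.d. summands forces $\mathbb Ef(\mathcal B)^2<\infty$.

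The map $f\mapsto f(\mathcal B)$ is continuous into $L^1(\mathbb P)$. By the closed graph theorem,
$$\mathbb Ef(\mathcal B)^2\le C\|f\|_2^2 \tag{14}$$
on $L^2_0$. The number of visits of a block to $S$ is geometric, and $\mu(S)>0$. Subtracting a multiple of $\mathbb I_S$ thus extends (14) to all of $L^2(\mu)$.

Suppose that $\mathbf{A_1}$ fails. Take the sets of Lemma 8, and let $\nu_j$ count the points of $\mathcal B$ in $A_j$. By (14),
$$\mathbb P(\nu_j>0)\ge(\alpha a_j)^2/\mathbb E\nu_j^2\ge ca_j .$$
On the other hand, $\int_{A_j^c\times A_j}\kappa\le\sum_m2^{-m}mq_j=2q_j$. In particular $\delta\mu(S\setminus A_j)\mu(S\cap A_j)\le2q_j$, so $\mu(S\cap A_j)=O(q_j)$. A block that meets $A_j$ either starts there or enters it. Hence
$$\mathbb P(\nu_j>0)\le\mu(A_j\mid S)+2\alpha q_j=O(q_j).$$
This contradicts $q_j/a_j\to0$, so $\mathbf{A_1}$ holds.

For a square integrable kernel $h\ge0$, (i) gives $h(X_n,X_{n+1})\le\Sigma_{n+1}(h)-\Sigma_n(h)=O(b_n)$ almost surely. By Lemma 9,
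$$\sum_nQ(h>Mb_n)<\infty\quad\text{for some }M\ge1. \tag{15}$$
Suppose that $\mathbf{A_4}$ fails. Put $B_l=\{t_{2^l}<p\le t_{2^{l+1}}\}$ and $w_l=2^lQ(B_l)$, so that $\sum_lw_l=\infty$. With $e_l=(1+w_0+\dots+w_l)^{-1}$, the Abel–Dini theorem gives $\sum e_lw_l=\infty$ and $\sum e_l^2w_l<\infty$. The function $F=\sum_le_lb_{2^l}\mathbb I_{B_l}$ satisfies
$$\|F\|_2^2\le\sum_le_l^2\,b_{2^l}^2\,Q(B_l)/t_{2^l}=\sum_le_l^2w_l<\infty .$$
Take $h(x,y)=F(x,y)+F(y,x)$ and any $M\ge1$. Since $b_n/n$ increases, $h>Mb_n$ on $B_l$ whenever $n<e_l2^l/M$. Therefore
$$\sum_nQ(h>Mb_n)\ge\sum_lQ(B_l)\big(e_l2^l/M-1\big)=\infty,$$
which contradicts (15). ■

### Proof of Proposition 6

In both parts, $\mathbf{A_0}$ is necessary by Lemma 7.

**(i)** For sufficiency, approximate $h$ in $L^1$ by a kernel $h'$ as in the proof of Theorem 1. Lemma 11 gives
$$\mathbb P\big(U_n(|h-h'|)>\epsilon\big)\le\eta+C_\eta\|h-h'\|_1/\epsilon$$
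uniformly in $n$, and the convergence follows.

For necessity, the Banach–Steinhaus theorem provides $M$ such that $\mathbb P(|U_n(h)|>M\|h\|_1)<c_0$ for all $n$ and $h$. Comparing with (11) gives $w^2/9\le2Mw/t$, that is, $w=O(1/t)$.

**(ii)** Let $s=2r/(2r-1)$ be the conjugate exponent of $2r$. The stated moment condition means that $p\in L^s$. Its necessity follows from the last paragraph of the proof of Theorem 1, with $F\in L^{2r}$.

For sufficiency, use $\kappa\ge p/2$ and $\mathbf{A_1}$. For $f\ge0$,
$$\|f\|_2^2-\langle Rf,f\rangle\ge\frac\gamma2\operatorname{Var}_\mu(f)+\delta\,\mu(f\mathbb I_S)^2\ge c\|f\|_2^2,$$
because $\mu(S)\mu(f)\le\mu(f\mathbb I_S)+\operatorname{Var}_\mu(f)^{1/2}$. Since $R$ preserves positivity, its numerical radius on $L^2$ is less than one, and so is its spectral radius. By interpolation, $\|R^m\|_{L^s\to L^s}$ decays geometrically. Thus $\Gamma\in L^s$.

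For $h\ge0$ in $L^r$, formula (3) gives
$$\mathbb E\sqrt{D_h(\mathcal B)}\le\alpha\int\Gamma\sqrt h\le\alpha\|\Gamma\|_s\|h\|_r^{1/2}<\infty .$$
By the Marcinkiewicz–Zygmund law, $\Lambda_N^{\{1\}}=\sum_{j\le N}D_h(\mathcal B_j)=o(N^2)$ almost surely. This yields (4), and the rest of the sufficiency proof of Theorem 1 applies unchanged. ■
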